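# Root or Ruin: Provable Stability of Coordinate-wise AdaGrad in Strongly Monotone Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coordinate-wise AdaGrad on stochastic strongly monotone problems over $\mathbb R^d$, a class that includes strongly convex–concave games and linear policy evaluation. No objective function is available in these problems, and earlier guarantees for adaptive steps require bounded iterates, a single shared step size, or a different update. We prove that plain AdaGrad converges for every learning rate, without projection. The noise may grow linearly with the distance to the solution, provided that each coordinate is excited by noise or by a damping constant. After a burn-in, the last iterate has squared error $O(\log t/\sqrt t)$ with high probability, and for affine problems the tail average attains the optimal rate $O(1/t)$. Under additive noise the burn-in is polynomial in all parameters. The result is sharp in two respects. If the square root is replaced by any power $p\in(1/2,1)$, the method can diverge on a two-dimensional quadratic game, for every learning rate. At $p=1/2$, the degree of the burn-in polynomial must grow with the relative noise level.

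## 1 Introduction

Let $F:\mathbb R^d\to\mathbb R^d$ be strongly monotone and Lipschitz. We wish to solve

$$F(x^\star)=0 \tag{Root}$$

from unbiased noisy evaluations of $F$. This problem describes equilibria of strongly monotone games [Ros65], saddle points of strongly convex–concave functions, and the fixed point of linear temporal-difference (TD) learning [TV97].

In practice the noisy evaluations are often passed to an optimizer designed for minimization. The basic example is AdaGrad [DHS11, MS10], which divides each coordinate by the square root of its accumulated squared values. For smooth minimization, its analysis on $\mathbb R^d$ rests on the fact that a preconditioned negative gradient is still a descent direction. For (Root) there is nothing to descend. The standard substitute is the distance to $x^\star$ in the adaptive metric, but this quantity increases whenever the metric grows. The increase is usually controlled by a projection or by assuming bounded iterates. This leaves a basic question:

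> *Is coordinate-wise AdaGrad stable on its own when the operator is not a gradient, and does the answer depend on the square root?*

**Our contributions.**

1. **Convergence without projection or tuning.** We prove high-probability boundedness and a last-iterate rate for every learning rate (Theorem 3.1). The operator need not be differentiable, and its evaluations need not be uniformly bounded. For affine operators, averaging gives the optimal statistical rate (Corollary 3.2).

2. **Divergence above the square root.** For every exponent $p\in(1/2,1)$, the method can diverge under the same assumptions (Theorem 4.1). Thus $1/2$ is the only exponent in $[1/2,1)$ that is stable on this class.

3. **The cost of multiplicative noise.** Our burn-in is a polynomial whose degree depends on the relative noise level. We show that such a dependence is unavoidable (Theorem 4.2).

### 1.1 Related Work

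For smooth minimization, AdaGrad and its scalar version converge without tuning [WWB19], even under affine noise variance [FTC+22, WZMC23, AK23]. Iterate convergence for convex objectives is studied in [BL26]. Li and Orabona [LO19] used exponents slightly above $1/2$ to obtain almost sure convergence. These analyses all use function values.

Adaptive methods for monotone operators were developed on bounded domains in [BL19]. The closest work is that of Ene and Nguyen [EN22]. Their guarantees for per-coordinate steps require a bounded domain, while their method for unbounded domains uses a scalar step and an anchor at the initial point. The coordinate-wise analysis of [LMR+20] assumes bounded iterates. In games, [LZMJ20] use one adaptive step shared by all players, and [HACM22] allow individual steps by switching to optimistic dual averaging. The method of [JLZ23] uses randomized scalar steps on bounded sets. Separate adaptive steps are known to fail on nonconvex–strongly-concave problems [YLH22], which are not monotone. Adaptive TD methods have been analyzed with a projection [XXLZ21, SSCL22]. Recent results on unbounded domains [LO26, AK26] concern non-adaptive steps. We know of no earlier convergence rate for unprojected coordinate-wise AdaGrad on (Root).

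Several of our tools have a history. The residual norm is a classical Lyapunov function (Krasovskii's method; see also [Ros65]). We split the realized preconditioner into a predictable part and a perturbation, as in [WWB19, SSHW26]. The tracking bounds of [SSHW26] assume that the *preconditioned* map is strongly monotone, which they show can fail even for strongly convex quadratics. We make no such assumption. Our counterexample is a form of parametric amplification, familiar from switched systems [Lib03].

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_A^2=x^\top Ax$, and $(u)_+=\max\{u,0\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Problem setup

**Assumption 2.1 (Strong monotonicity and Lipschitz continuity).** There are $0<\mu\le L$ such that, for all $x,y$,
$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\|.$$

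Then $x^\star$ exists and is unique. Put $\kappa=L/\mu$. At step $t$ we observe $g_t=F(x_t)+\xi_t$, adapted to a filtration $(\mathcal F_t)$.

**Algorithm 1 (AdaGrad with exponent $p$).** Fix $x_1\in\mathbb R^d$, $\eta>0$, $v_0>0$ and $\epsilon\ge0$. Set $v_{0,i}=v_0$, and for $t\ge1$ and $i\le d$ let

$$v_{t,i}=v_{t-1,i}+g_{t,i}^2+\epsilon^2,\qquad b_{t,i}=v_{t,i}^{\,p},\qquad x_{t+1,i}=x_{t,i}-\eta\,\frac{g_{t,i}}{b_{t,i}}.$$

Standard AdaGrad has $p=1/2$ and $\epsilon=0$. A positive $\epsilon$ damps the *averaged* second moment, as is customary for Adam. We write $B_t=\operatorname{Diag}(b_t)$ and $P_t=B_t^{-1}$.

**Assumption 2.2 (Affine noise).** Almost surely, $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$ and $\|\xi_t\|\le\sigma+\rho\|F(x_t)\|$.

**Assumption 2.3 (Excitation).** Let $\bar\sigma=\sigma+\epsilon$. There are $a\in(0,\bar\sigma]$ and $q\in(0,1]$ such that $\mathbb P(g_{t,i}^2+\epsilon^2\ge a^2\mid\mathcal F_{t-1})\ge q$ for all $t,i$. Put $\nu=a\sqrt{q/2}$.

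**Remark 2.4.** Assumption 2.2 holds for independent sampling from any finite average of $L'$-Lipschitz operators $F_j$, with $\sigma=\max_j\|F_j(x^\star)\|$ and $\rho=2L'/\mu$. The components need not be monotone. It also covers linear TD(0) with independent stationary transitions, bounded data and a nonsingular feature covariance. Assumption 2.3 is automatic when $\epsilon>0$. When $\epsilon=0$, nondegenerate noise in each coordinate suffices. It does not bound the condition number of $P_t$.

## 3 Theoretical Results

### 3.1 Convergence at the square root

Given $\delta\in(0,1/2)$, define $K=(1+\rho\sqrt d)^2$ and
$$\Gamma=\max\Big\{2,\ d,\ L,\ \tfrac1\mu,\ \eta,\ \tfrac1\eta,\ \bar\sigma,\ \rho,\ \tfrac1a,\ \tfrac1q,\ v_0,\ \log\tfrac1{v_0},\ \|x_1-x^\star\|,\ \log\tfrac1\delta\Big\}.$$
The results of this section are proved in Appendix A.

**Theorem 3.1 (High-probability last-iterate bound).** *Let $p=1/2$ and let Assumptions 2.1–2.3 hold. There is an absolute constant $C$ such that, with $T_\star=\Gamma^{CK}$, the following holds with probability at least $1-\delta$. We have $\sup_t\|x_t-x^\star\|\le T_\star$, and for all $t\ge T_\star$,*
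$$\|x_t-x^\star\|^2\le\frac{C\eta\bar\sigma^2}{\mu\nu\sqrt t}\Big(\frac{\bar\sigma}{\nu}+\log\frac t\delta\Big).$$
*In particular, $x_t\to x^\star$ almost surely.*

**Corollary 3.2 (Optimal rate after averaging).** *Suppose also that $F$ is affine. For each $T\ge T_\star$, with probability at least $1-2\delta$,*
$$\Big\|\frac1T\sum_{t=T+1}^{2T}x_t-x^\star\Big\|^2\le\frac{C\bar\sigma^2\log(2/\delta)}{\mu^2T}.$$

Under additive noise, $K=1$ and the burn-in is a polynomial of fixed degree. The constants $L$ and $\rho$ enter only through the burn-in. When $\epsilon\le\sigma$, Corollary 3.2 matches the order $\sigma^2/(\mu^2T)$ needed for the mean-estimation problem $F(x)=\mu(x-x^\star)$.

**Comparison with the distance-based analysis.** The usual potential is $W_t=\|x_{t+1}-x^\star\|_{B_t}^2$. For every $p$, expanding the update gives
$$W_t=W_{t-1}+\|x_t-x^\star\|^2_{B_t-B_{t-1}}-2\eta\langle g_t,x_t-x^\star\rangle+\eta^2\|g_t\|_{P_t}^2. \tag{3.1}$$
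This contracts when the metric grows by less than $2\eta\mu$ per step. However, AdaGrad can travel a distance of order $\eta\sqrt t$ in $t$ steps, and along such a path the metric may grow by order $\eta L$ per step. Reducing $\eta$ does not change this comparison.

We therefore use the *residual* in the *inverse* metric, $V=\|F(x)\|_P^2$. The following calculation is only motivation. Along the flow $\dot x=-\eta PF(x)$,
$$\dot V=-2\eta\langle PF,\nabla F\,PF\rangle+F^\top\dot PF.$$
Both terms are nonpositive, so growth of the metric now helps. If $v$ is the largest accumulator and $b=v^p$, then far from the solution $\dot v\lesssim\|F\|^2\le Vb$. Hence $\dot b\lesssim Vv^{2p-1}$. For $p>1/2$ this bound deteriorates with time. For $p=1/2$ it suffices to make $V$ small, and the term $F^\top\dot PF$ does so at a polynomial rate.

## 4 Instability beyond the square root

For $\mu,\theta\in(0,1)$, take the descent–ascent operator of $\frac\mu2y_1^2+y_1y_2-\frac\mu2y_2^2$:
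$$F(y)=(\mu I+J)y,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
With $A=\theta^{-3/4}$ and independent uniform signs $\zeta_t$, let
$$g_t=F(x_t)+\zeta_t\psi(x_t),\qquad \psi_i(y)=1+4\|y\|+A\big(|y_i|-|y_{3-i}|/\theta\big)_+. \tag{4.1}$$
This samples one of two fixed Lipschitz operators, and $x^\star=0$. Since $\|y\|\le\|F(y)\|\le2\|y\|$, we have
$$\tfrac12\psi_i(x_t)\le|g_{t,i}|\le\tfrac32\psi_i(x_t). \tag{4.2}$$
Assumptions 2.1–2.3 hold with $L=\sigma=2$, $\rho=A+6$, $a=1/2$ and $q=1$. The next two theorems are proved in Appendix B.

**Theorem 4.1 (Divergence for larger exponents).** *For each $p\in(1/2,1)$ there are $\mu,\theta$ with the following property. For all $\eta,v_0>0$, $\epsilon\ge0$ and $\delta\in(0,1)$, if $\|x_1\|$ is sufficiently large, then Algorithm 1 on (4.1) satisfies*
$$\mathbb P\Big(\liminf_{t\to\infty}\ t^{-(1-p)/p}\,\|x_t\|^2>0\Big)\ge1-\delta.$$

On the same instance, the non-adaptive iteration $x_{t+1}=x_t-\eta t^{-p}g_t$ converges almost surely [RS71]. The adaptive iterates rotate, and the noise increases the weight $b_{t,i}$ just when the error lies along coordinate $i$. By (3.1), each turn adds energy.

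**Theorem 4.2 (Large excursions at the square root).** *Let $p=1/2$. Fix $\eta,v_0>0$, $\epsilon\ge0$ and $\delta\in(0,1)$, and fix $\theta$ below an absolute constant. For all sufficiently small $\mu$, if $\|x_1\|=\mu^{-3}$, then Algorithm 1 on (4.1) satisfies*
$$\mathbb P\Big(\sup_t\|x_t\|\ge\mu^{-c\rho^{2/3}}\Big)\ge1-\delta.$$

Here $\Gamma=\mu^{-3}$ for small $\mu$, and each step has length at most $\sqrt2\eta$. So neither the radius nor the burn-in in Theorem 3.1 can be replaced by a polynomial in $\Gamma$ of fixed degree.

## 5 Conclusion

Coordinate-wise AdaGrad needs no projection, anchor or shared step size on excited strongly monotone problems. Its square root is a boundary case: any increase of the exponent within $(1/2,1)$ permits divergence.

Our analysis has limits. It does not cover degenerate noise with $\epsilon=0$, Markovian sampling, or exponents outside $[1/2,1)$. The absolute constant in the burn-in exponent is large. The correct dependence of that exponent on $\rho$ lies between $\rho^{2/3}$ and $1+\rho^2d$, and we have not determined it.

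# Appendix

## A Proofs for convergence at the square root

### A.1 Notation and a priori bounds

Translate so that $x^\star=0$. Write
$$F_t=F(x_t),\qquad \ell_t=\Gamma\log(t+2),\qquad n_t=\bar\sigma+(1+\rho)\|F_t\|.$$
The quantity $n_t$ is predictable, and it satisfies $\|\xi_t\|\le n_t$ and $\|g_t\|^2+\epsilon^2\le n_t^2$.

Let $t_0=\lceil\Gamma^{C_0}\rceil$ for a large absolute constant $C_0$. In this appendix, constants called $C$ do not depend on $C_0$. We may therefore assume that every factor $\ell_t^C$ below is at most $t^{1/100}$ for $t\ge t_0$. Absolute constants that may depend on $C_0$ are called $C'$.

Divide time into deterministic blocks $\mathcal I_k=\{t_k+1,\dots,t_{k+1}\}$, where
$$t_{k+1}=t_k+h_k,\qquad h_k=\Big\lfloor\frac{\mu\nu\sqrt{t_k}}{20\eta L^2}\Big\rfloor .$$
Then $1\le\Gamma^{-C}\sqrt{t_k}\le h_k\le t_k/4$. The noise in block $k$ is measured by
$$Z_k=\max_{\text{intervals }I\subseteq\mathcal I_k}\Big\|\sum_{s\in I}P_s\xi_s\Big\|.$$

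**Lemma A.1 (Self-normalization).** *Almost surely, for all $t\ge1$,*
$$\sum_{s\le t}\|P_sg_s\|^2\le\sum_i\log\frac{v_{t,i}}{v_0}\le\ell_t^C,\qquad \|x_t\|+n_t\le\ell_t^C\sqrt t.$$

*Proof.* Each coordinate moves by at most $\eta$ per step. So $\|x_t\|\le\Gamma^Ct$ and $v_{t,i}\le\Gamma^Ct^3$. The first claim follows from $g_{s,i}^2/v_{s,i}\le\log(v_{s,i}/v_{s-1,i})$. Cauchy–Schwarz then gives $\|x_t-x_1\|^2\le\eta^2t\ell_t^C$, which implies the second. ∎

### A.2 High-probability control of the noise

**Lemma A.2 (Good event).** *With probability at least $1-\delta$, the following all hold.*

*(a) $b_{t,i}\ge\nu\sqrt t$ for all $t\ge t_0$ and all $i$.*

*(b) For all $k$, $\ \sum_{j<k}Z_j^2\le\ell_{t_k}^C$ and $\ \sum_{j\ge k}Z_j^2/h_j\le t_k^{-1/3}$.*

*(c) Whenever $s\ge t_0$, $0\le r<s$, $\bar\sigma\le N\le s$ and $n_j\le N$ for $r<j\le s$,*
$$-2\sum_{j=r+1}^s\langle\xi_j,x_j\rangle\le\frac\mu2\sum_{j=r+1}^s\|x_j\|^2+\frac{CN^2}{\mu}\log\frac s\delta .$$

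*Proof.* Each part discards an event of probability at most $\delta/3$.

(a) The number of $s\le t$ with $g_{s,i}^2+\epsilon^2\ge a^2$ stochastically dominates a Binomial$(t,q)$ variable. Hence $\mathbb P(v_{t,i}<\nu^2t)\le e^{-qt/8}$. Sum over $i$ and $t\ge t_0$.

(b) Fix $T>t_0$. For $t_0<s\le T$, let $\chi_s$ be the indicator that $\min_iv_{s-1,i}\ge\nu^2(s-1)$. Then $m_s=\chi_sP_{s-1}\xi_s$ is a martingale difference. When $\chi_s=1$, Lemma A.1 bounds both $\|P_{s-1}\xi_s\|$ and $v_{s,i}/v_{s-1,i}$ by $\ell_T^C$. So there is a deterministic $H\le\ell_T^C$ such that, almost surely,
$$\|m_s\|\le H,\qquad\sum_{s=t_0+1}^T\chi_s\|P_{s-1}g_s\|^2\le H^2.$$
Since a variance is at most a second moment,
$$\mathbb E\big[\|m_s\|^2\mid\mathcal F_{s-1}\big]\le\mathbb E\big[\chi_s\|P_{s-1}g_s\|^2\mid\mathcal F_{s-1}\big].$$

For $t_0\le r\le s\le T$, define
$$Y(r,s)^2=\sum_k\ \max_{\text{intervals }I\subseteq\mathcal I_k\cap(r,s]}\Big\|\sum_{j\in I}m_j\Big\|^2 .$$
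Minkowski's inequality gives $Y(r,s)\le Y(r,r')+Y(r',s)$ for $r\le r'\le s$. Also $Y(s-1,s)\le H$.

An interval sum is a difference of two partial sums. For any stopping time $\tau\in[t_0,T]$, Doob's $L^2$ inequality on each block therefore gives $\mathbb E[Y(\tau,T)^2\mid\mathcal F_\tau]\le16H^2$. Thus $\mathbb P(Y(\tau,T)>8H\mid\mathcal F_\tau)\le1/4$.

Let $\tau_0=t_0$, and let $\tau_{j+1}$ be the first $s\le T$ with $Y(\tau_j,s)>8H$. Then $Y(\tau_j,\tau_{j+1})\le9H$, and $\tau_n$ exists with probability at most $4^{-n}$. Consequently,
$$\mathbb P\big(Y(t_0,T)>9nH\big)\le4^{-n}.$$
Take $n=\lceil\log(T/\delta)\rceil$ and a union bound over $T=2^jt_0$, $j\ge1$. Outside an event of probability $\delta/3$, we obtain $Y(t_0,T)\le\ell_T^C$ for all these $T$.

On (a), every $\chi_s$ equals one. The cost of replacing $P_s$ by the predictable matrix $P_{s-1}$ is then
$$\sum_{s=t_0+1}^T\|(P_{s-1}-P_s)\xi_s\|\le H\sum_{s\le T}\sum_i\log\frac{b_{s,i}}{b_{s-1,i}}\le\ell_T^C.$$
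This proves the first claim of (b), after rounding $t_k$ up to one of the values $T$. For the second, group the indices by $2^it_k\le t_j<2^{i+1}t_k$:
$$\sum_{j\ge k}\frac{Z_j^2}{h_j}\le\sum_{i\ge0}\frac{\ell^C_{2^{i+2}t_k}}{\sqrt{2^it_k}}\le t_k^{-1/3}.$$

(c) Fix $r,s,N$. The variables $X_j=-2\langle\xi_j,x_j\rangle\mathbf 1\{n_j\le N\}$ are martingale differences with $|X_j|\le2N\|x_j\|$. By Hoeffding's lemma,
$$\mathbb E\exp\Big(\lambda\sum_jX_j-2\lambda^2N^2\sum_j\|x_j\|^2\Big)\le1.$$
Take $\lambda=\mu/(4N^2)$ and apply Markov's inequality at level $\delta/s^4$. Take a union bound over $s\ge t_0$, $r<s$ and the at most $s$ values $N=2^i\bar\sigma\le2s$ with $i\ge0$. A general $N$ is rounded up to one of these values. ∎

Until the proof of Corollary 3.2, we work on this event and all arguments are deterministic.

### A.3 The residual potential

Define
$$f_k=F(x_{t_k+1}),\qquad V_k=\|f_k\|^2_{P_{t_k}},\qquad D_k=\|f_k\|^2_{P_{t_k}-P_{t_{k+1}}},\qquad S_k=\sum_ib_{t_k,i}.$$
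Within one block we drop the index $k$ and write $P=P_{t_k}$, $P'=P_{t_{k+1}}$ and $f'=f_{k+1}$. Lemma A.2(a) and the choice of $h$ give
$$\eta hL^2\|P\|\le\mu/20,\qquad\text{and hence}\qquad\eta\mu h\le S/20. \tag{A.1}$$

We apply monotonicity across a whole block. This lets the noise average out and avoids any derivative of $F$.

**Lemma A.3 (One-block recursion).** *For every block,*
$$\max_{s\in\mathcal I_k}\|F_s-f\|_P^2\le\frac V{50}+\frac{\eta\mu Z^2}h, \tag{A.2}$$
$$V_{k+1}\le V-\frac D2-\frac{\eta\mu h}4\|Pf\|^2+36\kappa L\eta\,\frac{Z^2}h. \tag{A.3}$$

*Proof.* Let $y=x_{t_k+1}$ and $\Omega=\max_{s\in\mathcal I_k}\|x_{s+1}-y\|$. For $s\in\mathcal I_k$,
$$x_{s+1}-y=-\eta\sum_{r=t_k+1}^s\big[P_rf+P_r(F_r-f)+P_r\xi_r\big]. \tag{A.4}$$
The matrices are diagonal and $P'\preceq P_r\preceq P$. By (A.1),
$$\Omega\le\eta h\|Pf\|+\frac{\Omega}{20\kappa}+\eta Z,\qquad\text{so}\qquad\Omega\le2\eta(h\|Pf\|+Z).$$
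Since $\|Pf\|^2\le\|P\|V$,
$$\|F_s-f\|_P^2\le\|P\|L^2\Omega^2\le8(\eta hL\|P\|)^2V+8\eta^2L^2\|P\|Z^2.$$
Now (A.1) gives (A.2).

Let $\Delta=x_{t_{k+1}+1}-y$. By (A.4), both $\|\Delta+\eta hPf\|$ and $\|\Delta+\eta hP'f\|$ are at most
$$E:=\eta h\|(P-P')f\|+\frac{\eta h}{10\kappa}\|Pf\|+2\eta Z.$$
Expand $V_{k+1}=\|f+(f'-f)\|_{P'}^2$, and use $\langle\Delta,f'-f\rangle\ge\mu\|\Delta\|^2$ and $\|f'-f\|\le L\|\Delta\|$:
$$\begin{aligned}
V_{k+1}&=V-D+2\langle P'f,f'-f\rangle+\|f'-f\|_{P'}^2\\
&\le V-D+\frac1{\eta h}\Big[-2\mu\|\Delta\|^2+2LE\|\Delta\|+\frac\mu{20}\|\Delta\|^2\Big]\\
&\le V-D+\frac\mu{\eta h}\big[-\|\Delta\|^2+2\kappa^2E^2\big].
\end{aligned}$$
Since $\|\Delta\|^2\ge\frac12\eta^2h^2\|Pf\|^2-E^2$, this gives
$$V_{k+1}\le V-D-\frac{\eta\mu h}2\|Pf\|^2+\frac{3\mu\kappa^2E^2}{\eta h}.$$
Finally, $\|(P-P')f\|^2\le\|P\|D$ and (A.1) imply
$$\frac{3\mu\kappa^2E^2}{\eta h}\le\frac9{20}D+\frac9{100}\eta\mu h\|Pf\|^2+36\kappa L\eta\frac{Z^2}h .$$
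This proves (A.3). ∎

The next lemma uses the form of the accumulator. A coordinate with a large residual must increase its own weight, which makes $D$ large.

**Lemma A.4 (Decrease caused by the metric).** *For every $\lambda\in(0,1/2]$,*
$$D\ge\lambda\Big(\frac V2-\frac{18\lambda S}h-\frac{13SZ^2}{h^2}\Big).$$

*Proof.* Write $b_i=b_{t_k,i}$ and $b_i'=b_{t_{k+1},i}$, and let $\mathcal J=\{i:1-b_i/b_i'\le\lambda\}$. Then
$$D=\sum_i\Big(1-\frac{b_i}{b_i'}\Big)\frac{f_i^2}{b_i}\ge\lambda\Big(V-\sum_{i\in\mathcal J}\frac{f_i^2}{b_i}\Big).$$
Fix $i\in\mathcal J$, and let sums over $s$ range over the block. We have $b_i'\le2b_i$ and $\sum_sg_{s,i}^2\le b_i'^2-b_i^2\le6\lambda b_i^2$. Abel summation with the nondecreasing weights $b_{s,i}$ gives $|\sum_s\xi_{s,i}|\le b_i'Z\le2b_iZ$. The identity $hf_i=\sum_s[g_{s,i}-\xi_{s,i}-(F_{s,i}-f_i)]$ now yields
$$\frac{f_i^2}{b_i}\le\frac{18\lambda b_i}h+\frac{12b_iZ^2}{h^2}+\frac3h\sum_s\frac{(F_{s,i}-f_i)^2}{b_i}.$$
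Sum over $\mathcal J$. By (A.2) and (A.1), the last terms contribute at most $V/2+SZ^2/h^2$. ∎

### A.4 Global stability

**Lemma A.5 (Subcritical growth).** *For all $t\ge1$, $\ n_t\le\Gamma^{C'K}t^{1/6}$.*

*Proof.* **Step 1: the potential controls the metric.** By (A.2),
$$\|F_s\|^2_{P_{t_j}}\le3V_j+2\eta\mu Z_j^2/h_j\qquad(s\in\mathcal I_j). \tag{A.5}$$
Fix $k$ and put $\alpha_i=(\sum_{t_0<s\le t_k}F_{s,i}^2)^{1/2}$. Minkowski's inequality gives
$$b_{t_k,i}\le b_{t_0,i}+\alpha_i+\Big(\sum_{t_0<s\le t_k}\xi_{s,i}^2\Big)^{1/2}+\epsilon\sqrt{t_k}.$$
By Assumption 2.2, the third terms sum over $i$ to at most $\sqrt d\,(\sigma\sqrt{t_k}+\rho\sum_i\alpha_i)$. Hence
$$S_k\le S_0+d\bar\sigma\sqrt{t_k}+\sqrt K\sum_i\alpha_i.$$
By Cauchy–Schwarz and (A.5),
$$\Big(\sum_i\alpha_i\Big)^2\le S_k\sum_i\frac{\alpha_i^2}{b_{t_k,i}}\le S_kI_k,\qquad I_k:=\sum_{j<k}\big(3h_jV_j+2\eta\mu Z_j^2\big).$$
It follows that $S_k\le2S_0+2d\bar\sigma\sqrt{t_k}+KI_k$. Lemma A.1 gives $S_0\le\ell_{t_0}^Ct_0$. Together with Lemma A.2(b), this yields
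$$S_k\le t_0^{4/3}t_k^{2/3}+3K\sum_{j<k}h_jV_j. \tag{A.6}$$

**Step 2: a barrier.** Let $\gamma=2^{-14}/K$ and $t^\dagger=t_0\,(t_0/(\gamma\eta\mu))^{1/\gamma}$. Then $t_0\le t^\dagger\le\Gamma^{C'K}$. Define
$$\varphi(t)=\begin{cases}t_0\,(t/t_0)^{-\gamma},&t_0\le t\le t^\dagger,\\ \gamma\eta\mu\,(t/t^\dagger)^{-1/3},&t\ge t^\dagger,\end{cases}\qquad\varphi_k=\varphi(t_k).$$
The function $\varphi$ is continuous and decreasing, $t^{1/3}\varphi(t)$ is nondecreasing, and $-t\varphi'(t)\le\gamma(\varphi(t)+\eta\mu)$. Since $t_{k+1}\le\frac54t_k$, these properties give
$$\varphi_k\ge t_0^{4/3}t_k^{-1/3},\qquad\varphi_{k+1}\ge0.9\,\varphi_k,\qquad\sum_{j<k}h_j\varphi_j\le2t_k\varphi_k, \tag{A.7}$$
$$\varphi_k-\varphi_{k+1}\le\gamma(\varphi_k+\eta\mu)\,h_k/t_k. \tag{A.8}$$

**Step 3: the potential stays below the barrier.** Lemmas A.1 and A.2(a) give $V_0\le\ell_{t_0}^C\sqrt{t_0}\le\varphi_0/2$. Suppose that $V_j\le\varphi_j$ for all $j\le k$. By (A.6) and (A.7),
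$$S_j\le7Kt_j\varphi_j\qquad(j\le k). \tag{A.9}$$
Consider $j\le k$ with $V_j>\varphi_j/2$. Lemma A.4 with $\lambda=h_j/(1024Kt_j)$ gives
$$\frac{D_j}2\ge\gamma\varphi_j\frac{h_j}{t_j}-\varphi_j\frac{Z_j^2}{h_j}.$$
Also $\|P_{t_j}f_j\|^2\ge V_j/S_j\ge1/(14Kt_j)$. Substitute both bounds in (A.3) and use (A.8):
$$V_{j+1}-\varphi_{j+1}\le V_j-\varphi_j+(\varphi_j+36\kappa L\eta)\frac{Z_j^2}{h_j}. \tag{A.10}$$

Let $i\le k$ be the last index with $V_i\le\varphi_i/2$. Apply (A.3) at $i$ and (A.10) at $i+1,\dots,k$. By Lemma A.2(b) and (A.7),
$$V_{k+1}-\varphi_{k+1}\le\frac{\varphi_i}2-0.9\,\varphi_i+(\varphi_i+36\kappa L\eta)\,t_i^{-1/3}\le0.$$
The last step uses $t_0^{-1/3}\le1/5$ and $36\kappa L\eta\le t_0^{4/3}/5$. This completes the induction.

We conclude that $V_k\le\Gamma^{C'K}t_k^{-1/3}$ and, by (A.9), that $S_k\le\Gamma^{C'K}t_k^{2/3}$. For $s\in\mathcal I_k$, (A.5) and Lemma A.2(b) give
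$$\|F_s\|^2\le S_k\|F_s\|_{P_{t_k}}^2\le\Gamma^{C'K}t_k^{1/3}.$$
Times $s\le t_0$ are covered by Lemma A.1. ∎

### A.5 Proofs of Theorem 3.1 and Corollary 3.2

The metric now grows slowly enough for the distance potential to contract.

**Lemma A.6 (Local contraction).** *Let $t\ge2t_0$ and $\bar\sigma\le N\le t^{1/5}$. Suppose that $n_s\le N$ for $t/2\le s\le t$ and that $\|B_t\|\le N\sqrt t$. Then*
$$\|x_{t+1}\|^2\le\frac{C\eta N^2}{\mu\nu\sqrt t}\Big(\frac N\nu+\log\frac t\delta\Big).$$

*Proof.* For $t/2\le s\le t$, Lemma A.2(a) bounds both $\|B_s-B_{s-1}\|$ and $\|g_s\|_{P_s}^2$ by $2N^2/(\nu\sqrt t)$. This is at most $\eta\mu/2$. So (3.1) gives
$$W_s\le W_{s-1}-\tfrac32\eta\mu\|x_s\|^2-2\eta\langle\xi_s,x_s\rangle+\frac{2\eta^2N^2}{\nu\sqrt t}.$$
Let $m=\lceil N\sqrt t/(\eta\mu)\rceil$, so that $m\le2N\sqrt t/(\eta\mu)\le t^{3/4}$. For $t/2\le r<s\le t$ with $s-r\le m$, Lemma A.2(c) yields
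$$W_s+\eta\mu\sum_{j=r+1}^s\|x_j\|^2\le W_r+U,\qquad U:=\frac{C\eta N^2}\mu\Big(\frac N\nu+\log\frac t\delta\Big). \tag{A.11}$$

Suppose that $s-m\ge t/2$. For $s-m<j\le s$, (A.11) implies $N\sqrt t\,\|x_j\|^2\ge W_{j-1}\ge(W_s-U)_+$. Insert this in (A.11) with $r=s-m$ to obtain
$$W_s\le\tfrac12W_{s-m}+U.$$
Iterate $\lfloor t/(2m)\rfloor\ge t^{1/4}/2-1$ times, ending at $s=t$. The starting value is at most $t^2$ by Lemma A.1, and $U\ge1/t$. Hence $W_t\le3U$. Finally, $\|x_{t+1}\|^2\le W_t/(\nu\sqrt t)$. ∎

*Proof of Theorem 3.1.* Let $Q$ denote a quantity of the form $\Gamma^{C'K}$ that may increase between occurrences. If $n_s\le N'$ for all $s\le t$, then $\|B_t\|\le(N'+\sqrt{v_0})\sqrt t$. We apply Lemma A.6 three times. Each application is valid for $t\ge Q$. In the first two, Lemma A.1 extends the conclusion to earlier times after increasing $Q$.

1. By Lemma A.5 we may take $N=Qt^{1/6}$. This gives $\|x_t\|^2\le Q\log(t+2)$ for all $t$.
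2. We may then take $N=Q\sqrt{\log(t+2)}$. This gives $\|x_t\|^2\le Qt^{-1/3}$ for all $t$, which proves the uniform bound.
3. For $t\ge Q$ we now have $n_s\le2\bar\sigma$ on $[t/2,t]$. Moreover, $v_{t,i}\le v_0+2\bar\sigma^2t+Qt^{2/3}$, which is at most $4\bar\sigma^2t$ once $t$ exceeds a larger $Q$. Taking $N=2\bar\sigma$ gives the stated rate.

Since $\delta$ is arbitrary, convergence holds almost surely. ∎

*Proof of Corollary 3.2.* Let $\bar x$ be the average, and let sums run over $T<t\le2T$. Since $F$ is affine,
$$\mu T\|\bar x\|\le T\|F(\bar x)\|\le\Big\|\sum g_t\Big\|+\Big\|\sum\xi_t\Big\|.$$
On the good event, the preceding proof gives $n_t\le2\bar\sigma$, $\|B_t\|\le2\bar\sigma\sqrt t$ and $\|B_t-B_{t-1}\|\le4\bar\sigma^2/(\nu\sqrt T)$ in this range. Sum the identity $\eta g_t=B_t(x_t-x_{t+1})$ by parts:
$$\Big\|\sum g_t\Big\|\le\frac{C\bar\sigma^2\sqrt T}{\eta\nu}\max_{t>T}\|x_t\|\le\bar\sigma\sqrt T.$$
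The last step uses $\|x_t\|^2\le Qt^{-1/3}$, with the constant in $T_\star$ chosen large enough.

A sum of $T$ martingale differences in $\mathbb R^d$, each of norm at most $H$, has norm at most $H\sqrt{2T\log(2/\delta)}$ with probability at least $1-\delta$ [Pin94, Theorem 3.5]. Apply this to $\xi_t\mathbf 1\{n_t\le2\bar\sigma\}$ with $H=2\bar\sigma$. ∎

## B Proofs for instability

Throughout, $p\in[1/2,1)$, $\theta$ is small, and $X=\|x_1\|\ge1$. The constants $c_\theta,C_\theta$ and those implicit in $\asymp$ depend only on $\theta$.

The ratio of the two coordinates of $\psi$ is at most $A$, and $\psi_i(y)\ge1+4\|y\|$. So (4.2) gives, for all $t\ge1$,
$$\frac1{9A^2}\le\frac{v_{t,1}}{v_{t,2}}\le9A^2,\qquad v_{t,i}\ge4X^2+\frac{t-1}4. \tag{B.1}$$
With $W_t=\|x_{t+1}\|_{B_t}^2$ as before, define
$$\beta_t=\sqrt{b_{t,1}b_{t,2}},\qquad\omega_t=\frac\eta{\beta_t},\qquad R_t=\frac{W_t}{\eta\beta_t^{1/p}}.$$
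We will see that $\omega_t$ is the angle turned per step and that $R_t$ measures the relative growth of the metric per turn. By (B.1), $b_{t,i}\asymp\beta_t$, $v_{t,i}\asymp\beta_t^{1/p}$, and
$$\beta_t\ge\max\Big\{1,\frac{X+\sqrt t}4\Big\},\qquad\|x_{t+1}\|^2\asymp\frac{W_t}{\beta_t}=\eta R_t\,\beta_t^{(1-p)/p}. \tag{B.2}$$

### B.1 Amplification over one turn

**Lemma B.1 (One turn).** *There is an absolute constant $C_1$ such that, for each sufficiently small $\theta$, there are $r\in(0,1)$ and $M\ge1$, depending only on $\theta$, with the following property. Suppose that at time $s\ge1$,*
$$M\mu\le R_s\le r,\qquad\omega_s\le\mu,\qquad\|x_{s+1}\|\ge M(1+\epsilon).$$
*Let $m=\lceil2\pi/\omega_s\rceil$ and $\gamma=C_1\sqrt\theta$. Given $\mathcal F_s$, with probability at least $1-6e^{-\mu^2/(M\omega_s)}$,*
$$\min_{s\le t\le s+m}R_t\ge\frac{R_s}4,\qquad\frac{W_{s+m}}{W_s}\ge\Big(\frac{\beta_{s+m}}{\beta_s}\Big)^{2-\gamma}.$$
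*The constant $r$ may be taken as small as desired.*

*Proof.* Drop the index $s$ from $B,W,R,\beta,\omega$. We choose $r$ small and then $M$ large. The constants $C_\theta$ do not depend on these choices. Note that $\omega\le\mu\le r$ and $m\le7/\omega$.

**Step 1: the iterates follow a circle.** Put $z_t=B^{1/2}x_t/\sqrt W$, so that $\|z_{s+1}\|=1$. Let $\tau$ be the first $t>s$ with $\|z_t\|\notin[1/2,2]$. Consider times $s<t\le s+m$ with $t<\tau$. At such times $\|x_t\|\asymp\|x_{s+1}\|$, so $\|x_t\|\ge1+\epsilon$ when $M$ is large. Hence $v_{t,i}-v_{t-1,i}\le C_\theta W/\beta$. Summing gives
$$v_{t,i}/v_{s,i}\le1+C_\theta R\le2. \tag{B.3}$$

Since $\eta B^{-1/2}JB^{-1/2}=\omega J$, the update takes the form
$$z_{t+1}=(I-\omega J)z_t+\zeta_tu_t+e_t,\qquad u_t=-\eta B^{-1/2}\psi(x_t)/\sqrt W.$$
The vector $u_t$ is predictable and $\|u_t\|\le C_\theta\omega$. The remainder $e_t$ collects the term $\mu x_t$ and the change of metric. By (B.3), $\|e_t\|\le C_\theta\omega(\mu+R)\le C_\theta\omega r$. The scalar $w_t=2\eta\langle\psi(x_t),x_t\rangle/W$ is also predictable, with $|w_t|\le C_\theta\omega$.

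Set $u_t=0$ and $w_t=0$ for $t\ge\tau$. Apply the maximal Azuma inequality to $\sum\zeta_tw_t$ and to the two coordinates of $\sum\zeta_tu_t$. With the stated probability, all their partial sums in the window are at most $\mu$ in absolute value. We work on this event.

The exact rotation $z_t^\circ=e^{-\omega(t-s-1)J}z_{s+1}$ satisfies $\|z_{t+1}^\circ-(I-\omega J)z_t^\circ\|\le\omega^2$. For $s<t\le\min\{\tau,s+m+1\}$, the discrete Grönwall inequality gives
$$\|z_t-z_t^\circ\|\le e^7(2\mu+C_\theta r+7\omega)\le\theta/8.$$
Therefore $\tau>s+m+1$. For $s\le t\le s+m$ we get $W_t\ge W\|z_{t+1}\|^2\ge W/2$. With (B.3), this proves $R_t\ge R/4$.

**Step 2: the metric grows mainly near the axes.** For $s<t\le s+m$, put
$$\lambda_{t,i}=\frac{b_{t,i}-b_{t-1,i}}{b_{s,i}},\qquad\lambda=\sum_{t,i}\lambda_{t,i}.$$
By (B.3), $\lambda\le C_\theta R$. By (B.3) and the mean value theorem,
$$\frac{v_{t,i}-v_{t-1,i}}{4v_{s,i}}\le\lambda_{t,i}\le\frac{v_{t,i}-v_{t-1,i}}{v_{s,i}}.$$
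Assume that $b_{s,1}\le b_{s,2}$; the other case exchanges the coordinates. Put $H=mW/(b_{s,1}v_{s,1})$, so that $H\asymp R$.

Call a pair $(t,i)$ *aligned* if $|x_{t,3-i}|\le\theta|x_{t,i}|$. For an unaligned pair, the last term of $\psi_i$ vanishes, so
$$v_{t,i}-v_{t-1,i}\le C\|x_t\|^2\le CW/b_{s,1}.$$
Unaligned pairs therefore contribute at most $CH$ to $\lambda$, with $C$ absolute.

The points $z_t^\circ$ go once around the unit circle in steps of angle $\omega$. So $|z^\circ_{t,2}|\le\theta/8$ for at least $c\theta m$ times $t$ in the window. At these times $|z_{t,2}|\le\theta/4$ and $|z_{t,1}|\ge1/2$, and hence $|x_{t,2}|\le\theta|x_{t,1}|/2$. By (4.2),
$$g_{t,1}^2\ge\frac{A^2x_{t,1}^2}{16}\ge\frac{A^2W}{64\,b_{s,1}}.$$
Thus $\lambda\ge c\theta A^2H=cH/\sqrt\theta$. It follows that $\lambda\asymp R$, and that unaligned pairs contribute at most $C\sqrt\theta\,\lambda$.

**Step 3: aligned growth becomes energy.** For an aligned pair, (B.1) gives
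$$z_{t,3-i}^2\le9A^2\theta^2z_{t,i}^2=9\sqrt\theta\,z_{t,i}^2.$$
Since $\|z_t\|\ge1-\theta/8$, we obtain $z_{t,i}^2\ge1-10\sqrt\theta$. Sum (3.1) over the window and discard its last term:
$$\frac{W_{s+m}}W\ge1+\sum_{t,i}\lambda_{t,i}z_{t,i}^2-\frac{2\eta\mu}W\sum_t\|x_t\|^2-\sum_t\zeta_tw_t\ge1+(1-C\sqrt\theta)\lambda-C_\theta\mu.$$
For small $r$ we have $\lambda\le\sqrt\theta$. For large $M$ we have $C_\theta\mu\le C_\theta R/M\le\sqrt\theta\,\lambda$. The inequality $\log(1+y)\ge y-y^2$ for $y\ge0$ now gives
$$\log\frac{W_{s+m}}W\ge(1-C\sqrt\theta)\lambda.$$
On the other hand, $2\log(\beta_{s+m}/\beta)=\sum_i\log(1+\sum_t\lambda_{t,i})\le\lambda$. Combining the two proves the lemma. ∎

### B.2 Proofs of Theorems 4.1 and 4.2

Take $\theta,\gamma,r,M$ as in Lemma B.1, and let $\mu\le r/(4M)$. By (B.2) and $p<1$, every sufficiently large $X$ ensures the following:

1. $\omega_s\le\mu$ for all $s\ge1$.
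2. $R_s\ge\mu$ implies $\|x_{s+1}\|\ge M(1+\epsilon)$.
3. $\sum_{s\ge1}6\exp\big(-\mu^2(X+\sqrt s)/(4M\eta)\big)\le\delta$.
4. $R_1>r$.

For the last item, note that $\|x_2\|\ge X-\sqrt2\eta\ge X/2$ and $v_{1,i}\le C_\theta X^2$, so $R_1\ge c_\theta\beta_1/\eta$. When $p=1/2$ and $\theta,\eta,v_0,\epsilon,\delta$ are fixed, the choice $X=\mu^{-3}$ satisfies all four items for small $\mu$.

By items 1–3 and a union bound, with probability at least $1-\delta$ the conclusions of Lemma B.1 hold at every $s$ with $M\mu\le R_s\le r$. We work on this event.

We also need a one-step bound when $R_s>r$. In that case item 2 gives
$$\|x_{s+2}-x_{s+1}\|\le C_\theta\omega_s\|x_{s+1}\|,\qquad v_{s+1,i}/v_{s,i}\le1+C_\theta\omega_sR_s.$$
Since $\omega_s\le r$ and $r$ is small, $W_{s+1}\ge W_s/2$ and
$$R_{s+1}\ge\frac{R_s}{2(1+C_\theta\omega_sR_s)}\ge\frac r4. \tag{B.4}$$

Define checkpoints, starting from $s=1$. If $R_s>r$, the next checkpoint is $s+1$. If $M\mu\le R_s\le r$, it is $s+\lceil2\pi/\omega_s\rceil$. If $R_s<M\mu$, stop. Put $\gamma_+=(1/p-2+\gamma)_+$. Then at every checkpoint,
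$$R_s\,\beta_s^{\gamma_+}\ge r/4. \tag{B.5}$$
Indeed, this holds initially. It holds after a single step by (B.4) and $\beta_s\ge1$. Over a full turn, its left side does not decrease, by Lemma B.1.

*Proof of Theorem 4.1.* Choose $\theta$ so that $\gamma\le2-1/p$, and take $\mu=r/(4M)$. Both depend only on $p$. Now $\gamma_+=0$, so (B.5) shows that the checkpoints never stop. Lemma B.1 then gives $R_t\ge r/16$ for all $t$.

By (B.2), $\|x_{t+1}\|^2\ge c_1v_{t,1}^{1-p}$ for some $c_1>0$ depending on $\theta$ and $\eta$. By (4.2), $v_{t+1,1}\ge v_{t,1}+c_1v_{t,1}^{1-p}$. Since $v_{t,1}\ge1$, concavity of $y\mapsto(1+y)^p$ gives
$$v_{t+1,1}^p-v_{t,1}^p\ge(1+c_1)^p-1.$$
Thus $v_{t,1}^p$ grows at least linearly, and $\|x_t\|^2$ is at least a positive multiple of $t^{(1-p)/p}$. ∎

*Proof of Theorem 4.2.* Here $\gamma_+=\gamma$, and we may assume $\gamma\le1/4$. If the checkpoints never stop, then $\sup_t\|x_t\|=\infty$ by (B.2). Otherwise, (B.4) shows that the last checkpoint $s$ ends a full turn, so $M\mu/4\le R_s<M\mu$. By (B.5), $\beta_s\ge(r/(4M\mu))^{1/\gamma}$. For small $\mu$, (B.2) then gives
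$$\|x_{s+1}\|^2\ge c_\theta\eta\mu\Big(\frac r{4M\mu}\Big)^{1/\gamma}\ge\mu^{-1/(2\gamma)}.$$
Finally, $\gamma=C_1\sqrt\theta$ and $\rho=\theta^{-3/4}+6$ imply $1/\gamma\ge c\rho^{2/3}$. ∎
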